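# Inner Iterations for the Kushner-Stratonovich Equation: A Sharp Limit on Picard Updates in Plain and Annealed Forms

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The iterative ensemble Kushner-Stratonovich (EnKS) filter of Sarkar and Roy is motivated by stochastic Picard iteration, and its analysis rests on a factorial mean-square estimate. We determine how much accuracy Picard iteration of the Kushner-Stratonovich equation can deliver over one time step when all integrals and expectations are exact. The signal is a Lipschitz diffusion whose prior has all moments. The measurement function is bounded and Lipschitz, with an atomless law under the prior. Let $\delta=\Delta t/\sigma^2$, where $\Delta t$ is the step and $\sigma\le1$ the measurement noise intensity. As $\delta\to0$, the error of the plain iteration decreases factorially until

$$\log_3(1/\delta)+\log_2\ln(1/\delta)-\log_3\ln(1/\delta)+O(1)$$

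iterations have been made, and then explodes. The smallest mean-square error, over all iteration counts and all non-decreasing annealing schedules with a fixed positive lower bound and limit one, is $\delta^{\log_3(1/\delta)+\log_2\ln(1/\delta)+O(1)}$. The iterates diverge with probability $e^{-\Theta(1/\delta)}$. If instead $\sigma$ is proportional to $\Delta t\to0$, they diverge with probability tending to one. Clipping the predicted measurement restores convergence.

**Keywords:** *Kushner-Stratonovich equation; inner iterations; Picard iteration; annealing; lower bounds; divergence*

# 1. Introduction

The conditional law of a diffusion measured in white noise can be computed from the linear Zakai equation or from the nonlinear Kushner-Stratonovich (KS) equation [1]. Successive substitution in the former gives convergent expansions in multiple integrals, with factorial bounds on their terms [2, 3]. Discretizations of high order are also available through the likelihood [4]. The KS equation is attractive because it is already normalized, and because its correction is additive: a gain multiplied by an innovation.

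Sarkar and Roy [5], continuing [6], use this structure to design the EnKS filter. Its iterative version repeats the correction within each time step, with annealing multipliers that increase to one. Their Theorems 2 and 3 assert that the inner iterates have a unique limit. The argument treats the recursion as a stochastic Picard iteration and bounds the squared differences of iterates by a multiple of $D^{2k}\Delta t^k/k!$ [5, (A38)-(A39)]. This raises the question of how much accuracy inner iterations can provide.

The factor $1/k!$ comes from nested time integrals. The ensemble recursion in [5] contains none, and Example 1 below shows that it can converge as slowly as $k^{-1/2}$, or cycle. We therefore study the iteration that does contain them, in which each iterate is substituted into the innovation integral of the KS equation. All integrals and expectations are taken to be exact, so the limitations found here are not caused by quadrature or by a finite ensemble.

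The closest lower bound known to us is due to Hutzenthaler, Kruse and Nguyen [7]. For backward equations with globally Lipschitz nonlinearity, they prove square-root factorial convergence of Picard iterates and show by an example that it cannot be improved. Fractional-factorial convergence is studied by Wei et al. [8]. The KS equation falls outside the globally Lipschitz theory because its Picard iterates are signed measures, on which the gain is quadratic and the drift is cubic.

For the Euler scheme with superlinear coefficients, Hutzenthaler, Jentzen and Kloeden [9] showed that doubly exponential growth on an exponentially rare event destroys mean-square convergence. We borrow that idea. The Euler scheme nevertheless converges almost surely [10], whereas the present iteration fails to converge even in probability.

We prove matching upper and lower bounds for every model satisfying the assumptions of Section 2. They locate the best number of iterations within an additive constant and identify the best accuracy up to a bounded power of $\delta$. The logarithms to bases 2 and 3 have separate origins. On an unfavourable measurement record, the gain first squares the size of the iterate at each iteration. Once that size exceeds $1/\delta$, the drift cubes it.

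Section 2 fixes the model and Section 3 defines the iteration. Section 4 gives the accuracy limit, and Section 5 treats divergence and its removal by clipping. Examples and conclusions follow in Sections 6 and 7. **Theorems 1, 2 and 3** are proved in **Appendix I**.

## 2. Statement of the problem

Consider one time step $[0,\Delta t]$, with $\Delta t\le1$, of the model

$$dX_t=b(X_t)\,dt+f(X_t)\,dB_t,\qquad X_0\sim\mu, \tag{2.1}$$

$$dY_t=h(X_t)\,dt+\sigma\,dW_t,\qquad Y_0=0. \tag{2.2}$$

Here $X_t\in\mathbb R^n$, $Y_t\in\mathbb R^q$ and $0<\sigma\le1$. The standard Brownian motions $B,W$ and the variable $X_0$ are independent. We assume throughout that

a) $b$ and $f$ are globally Lipschitz, and $\mu$ has moments of all orders;

b) $h$ is bounded and Lipschitz;

c) the law of $h(X_0)$ has no atoms.

The filter is $\pi_t(\phi)=E[\phi(X_t)\mid\mathcal F^Y_t]$. Subtracting a constant from $h$, and the corresponding linear function from $Y$, we arrange that $\mu(h)=0$. Put

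$$H=\sup|h|,\qquad R=\operatorname{ess\,sup}|h(X_0)|>0,\qquad \delta=\Delta t/\sigma^2. \tag{2.3}$$

Thus $\delta$ measures the signal-to-noise ratio of the step, and $\Delta t\le\delta$.

## 3. Picard iteration of the KS equation

Let $T_t$ be the transition semigroup of the signal. For a process $\lambda$ of signed measures, define the innovation integral

$$\mathcal I_t(\lambda)(\phi)=\frac1{\sigma^2}\int_0^t\big\{\lambda_r(hT_{t-r}\phi)-\lambda_r(h)\lambda_r(T_{t-r}\phi)\big\}\cdot\big\{dY_r-\lambda_r(h)\,dr\big\}. \tag{3.1}$$

The KS equation in mild form [11] reads $\pi_t=\mu T_t+\mathcal I_t(\pi)$. Its annealed Picard iteration is

$$\pi^0_t=\mu T_t,\qquad \pi^{k+1}_t=\mu T_t+\beta_k\,\mathcal I_t(\pi^k). \tag{3.2}$$

Every iterate has total mass one, so the centring of $h$ does not affect (3.2).

Fix $\beta_*\in(0,1]$. In line with the conditions on the multipliers in [5], call a deterministic schedule *admissible* if

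$$\beta_*\le\beta_0\le\beta_1\le\cdots\le1,\qquad \beta_k\to1.$$

The schedule may depend on the model, on $\Delta t$ and on $\sigma$. The *plain* iteration has $\beta_k\equiv1$. The error after $k$ iterations is

$$\mathcal E_k=\sup_{|\phi|\le1}\Big(E\big|\pi^k_{\Delta t}(\phi)-\pi_{\Delta t}(\phi)\big|^2\Big)^{1/2}, \tag{3.3}$$

where $\phi$ ranges over Borel functions. Positive constants $c,C,\delta_0$ may depend on $b,f,h,\mu,\beta_*$. They never depend on $\Delta t$, $\sigma$, $k$ or the schedule.

## 4. The accuracy of finitely many iterations

*Pseudo-code 1: for the Picard update*

1. Choose an admissible schedule and a number $\kappa$ of inner iterations.
2. *Prediction.* Set $\pi^0_t=\mu T_t$ on $[0,\Delta t]$.
3. *Additive update.* For $k=0,\dots,\kappa-1$, compute $\pi^{k+1}$ on $[0,\Delta t]$ from (3.2).
4. Return $\pi^\kappa_{\Delta t}$.

For small $\delta$, define

$$\mathcal A_k=\frac{(R^2\delta)^{(k+1)/2}}{\sqrt{(k+1)!}},\qquad \kappa_*=\log_3\frac1\delta+\log_2\ln\frac1\delta-\log_3\ln\frac1\delta. \tag{4.1}$$

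***Theorem 1***:

Let the assumptions of Section 2 hold and fix $0<\eta\le1/20$. There are constants $c,C,\delta_0$, which may also depend on $\eta$, such that the following hold for $\delta\le\delta_0$.

a) For every admissible schedule and every $k\ge0$, $\ \mathcal E_k\ge c\,e^{-\eta k}\mathcal A_k$.

b) For the plain iteration and $k\le\kappa_*-C$, $\ \mathcal E_k\le3\mathcal A_k$.

c) For every admissible schedule and $k\ge\kappa_*+C$, $\ \mathcal E_k\ge\exp(c\,3^{k-\kappa_*}/\delta)$.

Consequently, as $\delta\to0$,

$$\inf_{\text{admissible schedules}}\ \inf_{k\ge0}\ \mathcal E_k^2=\delta^{\,\log_3(1/\delta)+\log_2\ln(1/\delta)+O(1)}, \tag{4.2}$$

and the plain iteration attains this order.

Within a bounded number of iterations, the plain error therefore passes from being smaller than every power of $\delta$ to being exponentially large in $1/\delta$. The model affects $\kappa_*\pm C$ and the exponent in (4.2) only through their bounded terms.

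## 5. Divergence, and a clipped version of the iteration

The failure in Theorem 1(c) also occurs path by path. Define the event

$$\mathcal D=\Big\{\,\big|\pi^k_{\Delta t}(h)-\pi_{\Delta t}(h)\big|\ge\exp(2^{k-2})\ \text{ for all }k\ge1\Big\}.$$

***Theorem 2***:

Under the assumptions of Section 2, the following hold uniformly over admissible schedules.

a) For $\delta\le\delta_0$,
$$e^{-C/\delta}\le P(\mathcal D)\le e^{-c/\delta}.$$
There is also an event $G$ with $P(G^c)\le e^{-c/\delta}$ such that $E[|\pi^k_{\Delta t}(\phi)-\pi_{\Delta t}(\phi)|^2;G]\to0$ as $k\to\infty$, for each fixed schedule and bounded $\phi$.

b) If $\Delta t\to0$ and $\delta\to\infty$, then $P(\mathcal D)\to1$.

For small $\delta$, even a data-dependent choice of $\kappa\ge1$ thus leaves a mean-square error of at least $e^{-C/\delta}$ in estimating $\pi_{\Delta t}(h)$. The larger floor (4.2) concerns the unmodified output. If the final estimate for $|\phi|\le1$ is truncated to $[-1,1]$, its limiting mean-square error is at most $4e^{-c/\delta}$.

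To obtain convergence, it suffices to truncate one $q$-dimensional vector inside the loop. Let $\Pi$ be the Euclidean projection onto the closed ball of radius $2H$ about the origin.

*Pseudo-code 2: for the clipped Picard update*

1. Follow steps 1 and 2 of Pseudo-code 1.
2. In step 3, replace both occurrences of $\pi^k_r(h)$ in (3.1) by $\Pi(\pi^k_r(h))$.
3. Return the last iterate.

Write $\bar{\mathcal E}_k$ for the error (3.3) of the clipped iteration.

***Theorem 3***:

Under the assumptions of Section 2, $\bar{\mathcal E}_k\to0$ for every $\delta>0$ and every admissible schedule. If $\beta_k\equiv1$, then

$$\bar{\mathcal E}_k^2\le\frac{\{C(\delta+\delta^2)\}^{k+1}}{(k+1)!}. \tag{5.1}$$

The lower bound of Theorem 1(a) also holds for $\bar{\mathcal E}_k$ when $\delta\le\delta_0$ and $k\le2\ln(1/\delta)$. In particular, an estimate $\bar{\mathcal E}_k^2\le C'(D^2\delta)^{k+1}/(k+1)!$ for all $k$ and all small $\delta$ requires $D\ge R$.

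The proof of (5.1) adapts the classical uniqueness estimate for the KS equation [11].

## 6. Illustrations

### 6.1 Example 1: The ensemble recursion of the EnKS

Consider recursion (5.1) of [5] at time $t>0$, with $N$ scalar particles, $h(x)=\varphi(x)=x$, measurement $y$ and $\beta_k\equiv1$. Let $V_k$ be the ensemble variance with divisor $N$, and suppose $V_0>0$.

The matrices of ensemble means, and their increments, have identical columns. Their products with centred ensemble matrices therefore vanish in the gain, and the recursion reduces to

$$x^{(j)}_{k+1}-y=(1-G_k)(x^{(j)}_k-y),\qquad G_k=\frac{tV_k}{\alpha'V_k+(1-\alpha)\sigma^2},\qquad \alpha'=\frac{\alpha N}{N-1}.$$

Here $\alpha\in(0,1)$ is the tuning parameter of [5]. In particular, $V_{k+1}=(1-G_k)^2V_k$.

If $t\le\alpha'$, then $V_k\downarrow0$ and $V_{k+1}^{-1}-V_k^{-1}\to2t/((1-\alpha)\sigma^2)$. Every non-zero residual is then of exact order $k^{-1/2}$, the rate familiar from ensemble Kalman inversion [12]. If $t>2\alpha'$, some value of $V_0$ gives $G_0=2$, and the ensemble has period two. Hence no factorial estimate holds for this recursion.

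### 6.2 Example 2: Identifying a constant parameter

Let $b=f=0$, let $\mu$ be uniform on $[-1,1]$, and let $h(x)=x$ on that interval. The posterior is an explicit truncated Gaussian, yet Theorems 1 and 2 apply, with $R=1$. The obstruction therefore needs neither unstable dynamics nor a large dimension. For $\delta=10^{-2},10^{-4},10^{-6}$, formula (4.1) gives $\kappa_*\approx5.0,\ 9.6,\ 14.0$. These values only indicate the growth of the threshold, since $C$ and $\delta_0$ have not been evaluated.

### 6.3 Example 3: Low measurement noise

In [5] the noise intensity is scaled as $\sigma=\upsilon\Delta t$. For fixed scalar $\upsilon>0$, this gives $\delta=1/(\upsilon^2\Delta t)$. By Theorem 2(b), refining the time step makes (3.2) diverge with probability tending to one, for every model of Section 2.

## 7. Conclusions

Under the assumptions of Section 2, the factorial estimate that motivates inner iterations holds for the plain Picard iteration during about $\log_3(1/\delta)$ iterations and then fails. No admissible annealing schedule improves the resulting order of accuracy (4.2) or prevents divergence. Clipping the predicted measurement, by contrast, gives convergence for every step size considered. These results concern one time step of the exact iteration. Errors due to finite ensembles, and their propagation over many steps, have not been analysed.

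## Appendix I

We first express the iterates through densities on path space. Let $X'$ be a copy of the signal on its own path space $(\Omega',P')$, and let $\mathcal H=L^2(P')$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The norm of $L^p(P\otimes P')$ is written $\|\cdot\|_p$. Use the time variable $s=t/\Delta t\in[0,1]$, and put

$$\varepsilon=\sqrt\delta,\qquad h_s=h(X'_{s\Delta t}),\qquad m_s=\pi_{s\Delta t}(h),\qquad Z_s=Y_{s\Delta t}/\sigma^2.$$

The assumptions give

$$\langle h_0,1\rangle=0,\qquad \|h_s-h_0\|_p\le C_p\sqrt{\Delta t}\le C_p\varepsilon. \tag{A1}$$

By the innovation theorem [1], $dZ=\delta m\,ds+\varepsilon\,dI$ for a standard Brownian motion $I$. By the Kallianpur-Striebel formula [1], $\pi_{s\Delta t}(\phi)=\langle\rho_s,\phi(X'_{s\Delta t})\rangle$, where the normalized likelihood satisfies

$$\rho_s=1+\varepsilon\int_0^s\rho_r(h_r-m_r)\cdot dI_r,\qquad \rho_s>0,\qquad\langle\rho_s,1\rangle=1. \tag{A2}$$

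This is a stochastic exponential with bounded integrand, so $\|\rho_s-1\|_p\le C_p\sqrt{\delta s}$ for $\delta\le1$.

Define $\rho^0=1$, $m^k_s=\langle\rho^k_s,h_s\rangle$ and

$$\rho^{k+1}_s=1+\beta_k\int_0^s\rho^k_r(h_r-m^k_r)\cdot(dZ_r-\delta m^k_r\,dr). \tag{A3}$$

By induction these are continuous $\mathcal H$-valued processes with all moments finite, and $\rho^k_s$ depends on $X'$ only up to time $s\Delta t$. The Markov property then shows that $\langle\rho^k_s,\phi(X'_{s\Delta t})\rangle$ obeys (3.2), so it equals $\pi^k_{s\Delta t}(\phi)$. The clipped densities $\bar\rho^k$ obey (A3) with $\bar m^k=\Pi\langle\bar\rho^k,h\rangle$ in place of $m^k$. Write $S_k=\sup_s\|\rho^k_s\|\ge1$.

We use the Burkholder-Davis-Gundy inequality in the following form [13]. For an Ito integral $M$ with values in a separable Hilbert space and scalar quadratic variation $[M]$,

$$\Big\|\sup_{s\le1}\|M_s\|\Big\|_p\le C\sqrt p\,\big\|[M]_1^{1/2}\big\|_p,\qquad p\ge2, \tag{A4}$$

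with an absolute constant. Stopping and Markov's inequality give, for each number $v>0$,

$$P\Big(\sup_{s\le1}\|M_s\|>eC\sqrt{pv},\ [M]_1\le v\Big)\le e^{-p}. \tag{A5}$$

Finally, put $\Lambda=\max\{0,\ln(1/\delta)\}$ and

$$F(x)=2x+(x-\Lambda)^+,\qquad d_0=1,\qquad d_{k+1}=F(d_k).$$

The map $F$ is increasing, and $2x\le F(x)\le3x$ for $x\ge0$. Suppose $\Lambda\ge1$ and let $k_1=\lceil\log_2\Lambda\rceil$. Then $d_{k_1}=2^{k_1}\in[\Lambda,2\Lambda)$, and from there on $d_k-\Lambda/2$ triples at each step. Hence

$$c\,3^{k-\kappa_*}/\delta\le d_k\le C\,3^{k-\kappa_*}/\delta,\qquad k\ge k_1. \tag{A6}$$

We begin with the clipped error. Set

$$e^k=\rho-\bar\rho^k,\qquad \nu^k_s=\langle e^k_s,h_s\rangle,\qquad n^k=m-\bar m^k.$$

Then $|n^k|\le\min\{|\nu^k|,3H\}$, and $n^k=\nu^k$ whenever $|\nu^k|\le H$. Subtracting the clipped recursion from (A2) gives

$$e^{k+1}_s=(1-\beta_k)e^0_s+\beta_k\Big(\varepsilon\int_0^sU^k\cdot dI+\delta\int_0^sJ^k\,dr\Big), \tag{A7}$$

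$$U^k=e^k(h-\bar m^k)-\rho\,n^k,\qquad J^k=-(\rho-e^k)(h-\bar m^k)\cdot n^k.$$

Define weights by $w_{00}=1$, $w_{k+1,0}=1-\beta_k$ and $w_{k+1,j+1}=\beta_kw_{kj}$. They are non-negative, and $\sum_{j\le k}w_{kj}=1$. For $K>0$ let

$$\tau_j(s)=\frac{(\delta s)^{(j+1)/2}}{\sqrt{(j+1)!}},\qquad \Psi^K_k(s)=\sum_{j=0}^kw_{kj}K^{j+1}\tau_j(s).$$

Since $\delta\int_0^s\tau_j^2=\tau_{j+1}(s)^2$, Minkowski's inequality yields

$$(1-\beta_k)\Psi^K_0(s)+\beta_kK\Big(\delta\int_0^s(\Psi^K_k)^2\Big)^{1/2}\le\Psi^K_{k+1}(s). \tag{A8}$$

*Lemma 1:*

For $p\ge2$ and any $\delta>0$,

$$\sup_{|\psi|\le1}\|\langle e^k_s,\psi\rangle\|_p\le\Psi_k^{K_p}(s),\qquad K_p=C_p\sqrt{1+\delta}, \tag{A9}$$

where $\psi$ ranges over measurable functions on $\Omega'$. If $\delta\le1$, the right side is at most $C'_p\varepsilon$, and there is a constant $K\ge R$ such that

$$\|e^k_s\|_4+\|\rho_s\nu^k_s\|_4\le C\Psi^K_k(s). \tag{A10}$$

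*Proof:*

Call the left side of (A9) $\mathsf e_k(s)$. Since $\rho$ is a probability density, (A2) gives $\mathsf e_0\le C_p\tau_0$. For the same reason,

$$|\langle U^k,\psi\rangle|+|\langle J^k,\psi\rangle|\le C\big(|\langle e^k,\psi\rangle|+|\langle e^k,h\psi\rangle|+|\nu^k|\big).$$

Applying (A4) and Minkowski's inequality to (A7), we obtain

$$\mathsf e_{k+1}(s)\le(1-\beta_k)\mathsf e_0(s)+\beta_kC_p\sqrt{1+\delta}\,\Big(\delta\int_0^s\mathsf e_k^2\Big)^{1/2}.$$

Now (A8) proves (A9) by induction. For $\delta\le1$, the right side of (A9) is at most $\max_jK_p^{j+1}\tau_j(1)\le C_p'\varepsilon$.

Still for $\delta\le1$, we have $\|\rho\nu^k\|_4\le\|\rho\|_8\|\nu^k\|_8\le C\Psi_k^{K_8}$. Also $|U^k|+|J^k|\le C(|e^k|+\rho|\nu^k|)$ pointwise. The same induction on the product space therefore gives $\|e^k\|_4\le\Psi_k^K$ for a sufficiently large constant $K\ge\max\{K_8,R\}$. □

*Lemma 2:*

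Fix $0<\eta\le1/20$. For small $\delta$ and $k\le2\Lambda$, every admissible schedule satisfies $\bar{\mathcal E}_k\ge c_\eta e^{-\eta k}\mathcal A_k$. If $\beta_k\equiv1$, then also $\bar{\mathcal E}_k\le2\mathcal A_k$.

*Proof:*

Write $\Psi_k=\Psi^R_k$. We linearize (A7) without losing a constant factor per iteration.

*Step 1: the linear recursion.* Define $A:\mathcal H\to\mathcal H^q$ by $Av=h_0v-\langle v,h_0\rangle$. Centring does not increase the norm, so $\|A\|\le R$. Put

$$\ell^0_s=\varepsilon\,h_0\cdot I_s,\qquad \ell^{j+1}_s=\varepsilon\int_0^sA\ell^j\cdot dI,\qquad L^k=\sum_{j\le k}w_{kj}\ell^j.$$

Then $\|L^k_s\|_2\le\Psi_k(s)$ and $L^{k+1}=(1-\beta_k)\ell^0+\beta_k\varepsilon\int AL^k\cdot dI$.

*Step 2: the remainder.* For fixed $k,s$, let $\mathcal B$ be the set in the product space where

$$|h_s-h_0|+|\rho_s-1|+|m_s|+|\nu^k_s|>\varepsilon^{1/2}.$$

Each summand has $L^p$ norm at most $C_p\varepsilon$, by (A1), (A2) and Lemma 1. Thus $\mathcal B$ has probability at most $C_p\varepsilon^{p/2}$ for every $p\ge2$.

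Outside $\mathcal B$ we have $n^k=\nu^k$, $|\bar m^k|\le\varepsilon^{1/2}$ and $\rho\le2$, and

$$U^k-Ae^k=e^k(h_s-h_0-\bar m^k)-(\rho-1)\nu^k-\langle e^k,h_s-h_0\rangle.$$

Consequently $|U^k-Ae^k|+\varepsilon|J^k|\le C\varepsilon^{1/2}(|e^k|+\|e^k\|)$ there.

On $\mathcal B$, Hölder's inequality and (A10) bound the $L^2$ norm of the same expression by $C_p\varepsilon^{p/8}(K/R)^{k+1}\Psi_k(s)$. For $k\le2\Lambda$, the factor $(K/R)^{k+1}$ is at most a fixed power of $1/\varepsilon$. Taking $p$ large gives

$$\|U^k_s-Ae^k_s\|_2+\varepsilon\|J^k_s\|_2\le C\varepsilon^{1/2}\big(\|e^k_s\|_2+\Psi_k(s)\big). \tag{A11}$$

By (A1) and (A2), $\|e^0_s-L^0_s\|_2\le\theta_0\Psi_0(s)$ with $\theta_0=C\varepsilon$. Ito's isometry, (A7), (A8) and (A11) now give inductively

$$\|e^k_s-L^k_s\|_2\le\theta_k\Psi_k(s),\qquad \theta_{k+1}=\theta_k+C\varepsilon^{1/2}(1+\theta_k).$$

For small $\delta$ and $k\le2\Lambda$, it follows that

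$$\|e^k_s-L^k_s\|_2\le\varepsilon^{1/3}\Psi_k(s). \tag{A12}$$

For the plain schedule $\Psi_k(1)=\mathcal A_k$, which proves the upper bound.

*Step 3: a spectral lower bound.* Choose a unit vector $u$ such that $Ru$ lies in the support of the law of $h_0$, and put $\gamma=u\cdot h_0$. Then $\operatorname{ess\,sup}\gamma=R$, while $P'(\gamma=R)=P'(h_0=Ru)=0$.

The operator $A_uv=\gamma v-\langle v,\gamma\rangle$ is self-adjoint on the centred square-integrable functions of $\gamma$. The vector $\gamma$ is cyclic there, because $A_u^j\gamma$ is a centred monic polynomial in $\gamma$ of degree $j+1$.

For each $R'<R$, the variable $\gamma$ is not constant on $\{\gamma>R'\}$. That set therefore supports a centred unit function $v$ of $\gamma$, and $\langle v,A_uv\rangle\ge R'$. Thus the spectrum of $A_u$ contains $R$. By cyclicity, so does the support of the spectral measure of $\gamma$. Hence

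$$\langle A_u^j\gamma,\gamma\rangle\ge c_\eta e^{-\eta j/2}R^j\qquad\text{for even }j.$$

For odd $j$, use $\langle A_u^j\gamma,\gamma^2\rangle=\langle A_u^{j+1}\gamma,\gamma\rangle$. For every $j$ there is consequently a $\psi_j\in\{\gamma,\gamma^2\}$ with

$$\langle A_u^j\gamma,\psi_j\rangle\ge c_\eta e^{-\eta j/2}R^{j+1}.$$

Expand $I$ in an orthonormal basis of $\mathbb R^q$ containing $u$. Iterated Ito integrals indexed by different words are orthogonal. Keeping only the word with $j+1$ letters $u$, we find

$$\|\langle L^k_1,\psi_j\rangle\|_2\ge c_\eta e^{-\eta j/2}\,w_{kj}R^{j+1}\tau_j(1).$$

For some $j\le k$ we have $w_{kj}R^{j+1}\tau_j(1)\ge\Psi_k(1)/(k+1)$.

Take the corresponding bounded test function, $\phi=u\cdot h$ or $\phi=(u\cdot h)^2$. By (A1), $\|\phi(X'_{\Delta t})-\psi_j\|\le C\varepsilon$. Together with (A12), this yields

$$\bar{\mathcal E}_k\ge\big(c_\eta e^{-\eta k}-C\varepsilon^{1/3}\big)\Psi_k(1).$$

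Here $e^{-\eta k}\ge e^{-\Lambda/10}=\varepsilon^{1/5}$, so the subtracted term is negligible. Finally, $\Psi_k(1)$ is a convex combination of $\mathcal A_0,\dots,\mathcal A_k$, which decrease when $R\varepsilon\le1$. Hence $\Psi_k(1)\ge\mathcal A_k$. □

The next lemma controls the difference between the two iterations.

*Lemma 3:*

Let $G=\{S_k\le2\text{ for all }k\}$. Almost surely on $G$, $\rho^k=\bar\rho^k$ for all $k$. There are constants $c_0,c_1,c>0$ such that, for small $\delta$,

$$P(G^c)\le e^{-c_0/\delta},\qquad\text{and}\qquad E[S_k^2;G^c]\le e^{-c/\delta}\ \text{ whenever }d_k\le c_1/\delta.$$

*Proof:*

On $G$ we have $|m^k|\le2H$. The first assertion follows by induction and the local property of stochastic integrals.

In terms of $I$, the diffusion and drift coefficients in (A3) are $\beta_k$ times

$$\varepsilon\,v(h-\langle v,h\rangle)\qquad\text{and}\qquad\delta\,v(h-\langle v,h\rangle)\cdot(m-\langle v,h\rangle), \tag{A13}$$

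evaluated at $v=\rho^k$. On $\|v\|\le2$ their norms and Lipschitz constants are at most $C\varepsilon$ and $C\delta$ respectively.

Fix $k$, and stop at the first time that one of $\rho^0,\dots,\rho^k$ has norm 2, or at time 1. Let $\xi_j$ be the supremum of $\|\rho^{j+1}-\rho^j\|$ up to this time. With $\beta_{-1}=\xi_{-1}=0$, inequality (A4) gives

$$\|\xi_j\|_p\le C\sqrt{p\delta}\,\big(\beta_j-\beta_{j-1}+\|\xi_{j-1}\|_p\big),\qquad j<k.$$

Choose $p$ so that $C\sqrt{p\delta}=1/4$. Summing over $j$ gives $\|\sum_{j<k}\xi_j\|_p\le1/3$. Reaching norm 2 requires $\sum_{j<k}\xi_j\ge1$, which has probability at most $3^{-p}$. Letting $k\to\infty$ proves $P(G^c)\le e^{-c_0/\delta}$.

For the moment bound, fix an integer $r\ge1$ and define

$$\mathsf a_0=1,\qquad \mathsf a_{k+1}=C_0r(k+1)\mathsf a_k^2+C_0\delta\,\mathsf a_k^3.$$

Apply (A5) to (A13) at stage $k$, with $p=r^2(k+1)^2/\delta$. If $C_0\ge1$ is large enough, then $S_k\le\mathsf a_k$ for all $k$, outside an event of probability at most $2e^{-r^2/\delta}$.

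The numbers $\mathsf b_k=4C_0r2^k\mathsf a_k$ satisfy $\mathsf b_{k+1}\le\mathsf b_k^2\max\{1,\delta\mathsf b_k\}$, that is, $\ln\mathsf b_{k+1}\le F(\ln\mathsf b_k)$. Let $j=\lceil\log_2\ln(4C_0r)\rceil$. Then $\ln\mathsf b_0\le d_j$, and so

$$\ln\mathsf b_k\le d_{k+j}\le3^jd_k\le C_1r\,d_k.$$

It follows that

$$ES_k^4\le e^{4C_1d_k}+2\sum_{r\ge1}\exp\{4C_1(r+1)d_k-r^2/\delta\}.$$

If $d_k\le c_1/\delta$ with $c_1$ small enough, the right side is at most $2e^{c_0/(2\delta)}$. The Cauchy-Schwarz inequality completes the proof. □

We turn to divergence. Once an iterate is large and nearly parallel to a suitable vector, its successors remain in a convex cone in which they cannot cancel. For a unit vector $g\in\mathcal H$, put

$$\mathcal K(c)=\{v:\langle v,g\rangle\ge c\|v\|\},\qquad 0<c\le1.$$

This is a closed convex cone, and the triangle inequality shows that

$$v\in\mathcal K(c),\quad \|v'\|\le\chi\|v\|,\quad 2\chi<c\quad\Longrightarrow\quad v+v'\in\mathcal K(c-2\chi). \tag{A14}$$

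*Lemma 4:*

Let $\delta>0$. Suppose that, under a probability $Q$, $dZ=y_s\,ds+\varepsilon\,dV$, where $V$ is a Brownian motion and $y$ is adapted, with $|y_s|\le a$ for a constant $a\ge2$. Define

$$\Upsilon_s(v)=\langle v,h_s\rangle\cdot(\delta\langle v,h_s\rangle-y_s).$$

Suppose that there are $c_*,\lambda_*>0$ such that, for all $s$ and all $v\in\mathcal K(1/2)$ with $\|v\|\ge\lambda_*$,

$$|\langle v,h_s\rangle|\ge c_*\|v\|,\qquad \Upsilon_s(v)\ge c_*\|v\|(a+\delta\|v\|). \tag{A15}$$

Then there are a constant $K_*$, depending only on $H,\beta_*,c_*,\lambda_*$, and an event of $Q$-probability at least $1-3e^{-a}$ on which the following holds. If $k_0\in\{1,2\}$, $\zeta\ge K_*$ and

$$\sup_s\|\rho^{k_0}_s-\zeta s^{2k_0-1}g\|\le\zeta/K_*, \tag{A16}$$

then $|m^k_1|\ge H+\exp(d_{k-k_0})$ for all $k\ge k_0$.

*Proof:*

Constants in this proof depend only on $H,\beta_*,c_*,\lambda_*$. Put $\Theta(x)=x^2(a+\delta x)$.

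*Step 1: the noise.* Let $M^k=\varepsilon\int\rho^k(h-m^k)\cdot dV$. If $S_k\le2^j$, then $[M^k]_1\le4H^2\delta\,16^j$. Apply (A5) under $Q$ with $p=a+k+j$, for all $k,j\ge0$. The exceptional probabilities sum to less than $3e^{-a}$. Outside these events, taking $j=\lceil\log_2S_k\rceil$ gives

$$\sup_s\|M^k_s\|\le C2^k\sqrt{a\delta}\,S_k^{9/4}\le C2^kS_k^{-1/4}\Theta(S_k)\qquad\text{for all }k. \tag{A17}$$

The last inequality uses $\sqrt{a\delta S_k}\le a+\delta S_k$. The rest of the argument is pathwise, and starts from

$$\rho^{k+1}_s=1+\beta_k\int_0^s\Upsilon_r(\rho^k_r)\rho^k_r\,dr+\beta_k\int_0^s\rho^k_r\,h_r\cdot(y_r-\delta m^k_r)\,dr+\beta_kM^k_s. \tag{A18}$$

*Step 2: one iteration.* Write $k=k_0+i$, $\mathsf c_i=\frac12+2^{-i-1}$ and $\chi_i=2^{-i-3}$. Then $\mathsf c_{i+1}=\mathsf c_i-2\chi_i$. Suppose that there is a path $v_s=\int_0^s\dot v_r\,dr$ with

$$\dot v_s\in\mathcal K(\mathsf c_i),\qquad \zeta_i:=\langle v_1,g\rangle\ge1,\qquad \|\dot v_s\|\le l_i\zeta_i,\qquad \sup_s\|\rho^k_s-v_s\|\le\omega_i\zeta_i. \tag{A19}$$

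By (A16), this holds for $i=0$ with $\zeta_0=\zeta$, $l_0=3$ and $\omega_0=1/K_*$. Suppose also that

$$\lambda:=(\omega_i\zeta_i+\lambda_*)/\chi_i\le\zeta_i/2. \tag{A20}$$

By convexity $v_s\in\mathcal K(\mathsf c_i)$, and $\langle v_s,g\rangle$ is non-decreasing. Hence $\|v_s\|\le2\zeta_i$ and $\zeta_i/2\le S_k\le3\zeta_i$.

Let $\mathcal T=\{s:\|v_s\|\ge\lambda\}$. For $s\in\mathcal T$, (A14) gives $\rho^k_s\in\mathcal K(\mathsf c_{i+1})$, and moreover $\|\rho^k_s\|\ge\frac78\|v_s\|\ge\lambda_*$. The set $\mathcal T$ contains $[1-1/(2l_i),1]$, since $\|v_s\|\ge\zeta_i/2$ on that interval. Outside $\mathcal T$ we have $\|\rho^k_s\|\le2\lambda$.

Define the next path by

$$\dot v^{\,\rm new}_s=\beta_k\Upsilon_s(\rho^k_s)\,\rho^k_s\,\mathbf 1_{\mathcal T}(s).$$

By (A15), this derivative lies in $\mathcal K(\mathsf c_{i+1})$. Its norm is at most $C\Theta(\zeta_i)$. Integrating over $[1-1/(2l_i),1]$ and using (A15) again gives

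$$\zeta_{i+1}\ge\Theta(\zeta_i)/(Cl_i).$$

We may therefore take $l_{i+1}=C^2l_i$, so that $l_i$ grows only geometrically.

By (A17) and (A18), the new remainder is at most

$$1+C\Theta(\lambda)+C\Theta(\zeta_i)/\zeta_i+C2^i\zeta_i^{-1/4}\Theta(\zeta_i).$$

Also $\Theta(\lambda)\le(\lambda/\zeta_i)^2\Theta(\zeta_i)\le C4^i(\omega_i^2+\zeta_i^{-2})\Theta(\zeta_i)$. Thus, for a constant $\Gamma\ge2$,

$$\omega_{i+1}\le\Gamma^{i+1}\big(\omega_i^2+\zeta_i^{-1/4}\big),\qquad \zeta_{i+1}\ge\Gamma^{-i-1}\zeta_i^2\max\{1,\delta\zeta_i\}. \tag{A21}$$

Enlarge $\Gamma$ so that $\Gamma^2\ge2(1+H)/c_*$.

*Step 3: closing the induction.* Put $z_i=\Gamma^{-i-2}\zeta_i$. As long as the construction continues, (A21) gives

$$z_{i+1}\ge z_i^2\max\{1,\delta z_i\},\qquad\text{and hence}\qquad \zeta_i\ge(K_*/\Gamma^2)^{2^i}.$$

Choose $K_*\ge8\Gamma^2$ so large that the last expression exceeds both $16^4\Gamma^{8i+16}$ and $2^{i+5}\lambda_*$ for every $i\ge0$.

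The bound $\omega_i\le\Gamma^{-i-2}/8$ holds at $i=0$. If it holds at stage $i$, then

$$\lambda/\zeta_i=2^{i+3}(\omega_i+\lambda_*/\zeta_i)\le\tfrac14+\tfrac14,$$

which is (A20). Step 2 then applies and gives

$$\omega_{i+1}\le\Gamma^{-i-3}\big(\tfrac1{64}+\tfrac1{16}\big)\le\Gamma^{-i-3}/8.$$

The construction therefore continues for all $i$.

Since $\ln z_0\ge1$ and $\ln z_{i+1}\ge F(\ln z_i)$, we have $\ln z_i\ge d_i$. Finally $1\in\mathcal T$, so (A15) gives

$$|m^k_1|\ge c_*\zeta_i/2\ge(1+H)z_i\ge H+e^{d_i}.\qquad\square$$

*Lemma 5:*

For small $\delta$, there is an event of probability at least $e^{-C/\delta}$ on which $|m^1_1|\ge H+e$ and $|m^k_1|\ge H+\exp(d_{k-2})$ for all $k\ge2$.

*Proof:*

Choose a unit vector $u$ with $\gamma=u\cdot h_0\ne0$ in $\mathcal H$, and let $g=-\gamma/\|\gamma\|$. For a constant $a\ge2$, define $Q$ by Girsanov's theorem so that $dZ=au\,ds+\varepsilon\,dV$. The Girsanov integrand is $(au-\delta m)/\varepsilon$, whence

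$$E_P[(dQ/dP)^2]\le e^{(a+H)^2/\delta}. \tag{A22}$$

For $v\in\mathcal K(1/2)$ and small $\delta$, (A1) gives $-u\cdot\langle v,h_s\rangle\ge\|\gamma\|\|v\|/4$. Thus (A15) holds with $\lambda_*=1$ and with $c_*$ independent of $a$. In particular, $K_*$ does not depend on $a$.

For fixed $a$, (A1), (A3) and (A4) show that $\rho^1$ and $\rho^2$ differ from

$$\hat\rho^1_s=1+\beta_0as\gamma,\qquad \hat\rho^2_s=1+\beta_1a\int_0^s(1+\beta_0ar\gamma)(\gamma-\beta_0ar\|\gamma\|^2)\,dr$$

by processes whose supremum norms are $O(\varepsilon)$ in $L^2(Q)$. This is uniform over admissible schedules. Moreover,

$$\langle\hat\rho^1_1,\gamma\rangle=\beta_0a\|\gamma\|^2,\qquad \sup_s\|\hat\rho^2_s-\zeta s^3g\|\le Ca^2,\qquad \zeta=\tfrac13\beta_0^2\beta_1a^3\|\gamma\|^3.$$

Fix $a$ large, and then take $\delta$ small. With $Q$-probability at least $1/2$, we have $|m^1_1|\ge H+e$, condition (A16) with $k_0=2$, and the event of Lemma 4. By (A22) and the Cauchy-Schwarz inequality, this intersection has $P$-probability at least $\frac14e^{-(a+H)^2/\delta}$. □

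*Proof of Theorem 1:*

Since $|m_1|\le H$, Lemma 5 gives $\mathcal E_k\ge c\exp(d_{k-2}-C/\delta)$ for $k\ge2$. Together with (A6), this proves (c).

For $k\le2\Lambda$ we have $e^{-\eta k}\mathcal A_k\ge e^{-C\Lambda^2}$, so terms of size $e^{-c/\delta}$ are negligible in comparison. The two iterations agree on $G$. Hölder's inequality and (A9) with $p=4$ therefore give

$$\mathcal E_k\ge\bar{\mathcal E}_k-C\,P(G^c)^{1/4}.$$

Lemmas 2 and 3 prove (a) for $k\le2\Lambda$. For larger $k$, (a) follows from (c), because $\kappa_*+C\le2\Lambda$ and $\mathcal A_k\le1$ when $\delta$ is small.

If $k\le\kappa_*-C$ with $C$ large, then (A6) and monotonicity give $d_k\le c_1/\delta$. Lemma 3 yields

$$\mathcal E_k\le\bar{\mathcal E}_k+\big(E[(1+S_k)^2;G^c]\big)^{1/2}\le\bar{\mathcal E}_k+e^{-c/\delta},$$

and Lemma 2 proves (b).

The sequence $\mathcal A_k$ is decreasing. Parts (a)-(c) thus bound the infimum in (4.2), above and below, by expressions $e^{O(\Lambda)}\mathcal A_k^2$ with $k=\kappa_*+O(1)$. For such $k$, Stirling's formula gives $\ln(k+1)!=\Lambda\log_3\Lambda+O(\Lambda)$. Hence

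$$\ln\mathcal A_k^2=-\Lambda\big(\kappa_*+\log_3\Lambda+O(1)\big)=-\Lambda\big(\log_3(1/\delta)+\log_2\Lambda+O(1)\big),$$

which is (4.2). □

*Proof of Theorem 2:*

a) The lower bound follows from Lemma 5 and $d_k\ge2^k$. On the event $G$ of Lemma 3, the iterates are bounded and equal the clipped ones. Thus $\mathcal D\subset G^c$, and convergence on $G$ follows from the first assertion of Theorem 3, proved below.

b) It suffices to argue along an arbitrary sequence of steps, noise levels and admissible schedules. For $\mu$-almost every $x$, the vector $z=h(x)$ is non-zero and lies in the support of the law of $h_0$. For such $x$, the function $\gamma=z\cdot h_0$ is non-zero in $\mathcal H$.

Put $g=\gamma/\|\gamma\|$ and $Q=P(\,\cdot\mid X_0=x)$. Under $Q$, the process $Z$ has the form required in Lemma 4, with $y_s=\delta h(X_{s\Delta t})$ and $a=\delta H\to\infty$.

For $v\in\mathcal K(1/2)$ and small $\Delta t$, (A1) gives $z\cdot\langle v,h_s\rangle\ge\|\gamma\|\|v\|/4$. Therefore

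$$|\langle v,h_s\rangle|\ge c_x\|v\|,\qquad \Upsilon_s(v)\ge\delta\big(c_x^2\|v\|^2-H^2\|v\|\big).$$

Thus (A15) holds with constants that depend on $x$ but not on $\delta$ or $\Delta t$.

By (A1), (A3) and (A4),

$$\Big(E_Q\sup_s\|\rho^1_s-\beta_0\delta s\gamma\|^2\Big)^{1/2}\le C_x\big(1+\sqrt\delta+\delta\sqrt{\Delta t}\big)=o(\delta).$$

Condition (A16), with $k_0=1$ and $\zeta=\beta_0\delta\|\gamma\|$, therefore holds with probability tending to one. Lemma 4 gives $Q(\mathcal D)\to1$. Dominated convergence in $x$ completes the proof. □

*Proof of Theorem 3:*

Inequality (A9) with $p=2$ gives

$$\bar{\mathcal E}_k\le\sum_{j=0}^kw_{kj}\frac{\{C(\delta+\delta^2)\}^{(j+1)/2}}{\sqrt{(j+1)!}}.$$

For the plain schedule $w_{kk}=1$, and this is (5.1). In general $w_{kj}\le1-\beta_{k-j-1}\to0$ for each fixed $j$, so the sum tends to zero by dominated convergence.

The lower bound is Lemma 2. Suppose an upper estimate with constant $D$ holds. For each $k$, choose $\delta$ small enough that both bounds apply. Then $c_\eta e^{-\eta k}R^{k+1}\le\sqrt{C'}\,D^{k+1}$. Letting $k\to\infty$ and then $\eta\to0$ gives $D\ge R$. □
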